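\documentclass[a4paper,10pt,number]{elsarticle}
\usepackage[total={17cm,25.7cm}]{geometry}
\usepackage{mathtools,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{counterexample}[theorem]{Counterexample}
\newdefinition{notation}[theorem]{Notation}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\begin{frontmatter}
\title{One-Dimensional Local Limits for the Classical Phase of Combinatorial Quantum Gravity in Dimensions Three, Four and Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The Ollivier curvature is the basis of combinatorial quantum gravity, a Gibbs measure on labelled $2D$-regular graphs with independent short cycles. Its ground states are Ricci flat and have been expected to resemble the lattice $\Z^D$. We show that for $D=3,4,5$, with $N$ vertices and any inverse temperature $\beta\geq(\log N)^{D+2}$ including $\beta=\infty$, every local limit of the model is almost surely quasi-isometric to $\Z$. For $D\geq6$ and $(\log N)^{D+2}\leq\beta\leq N^{1/(4D)}$, every local limit is almost surely quasi-isometric to some $\Z^k$ with $1\leq k\leq D/3$; for larger $\beta$ we obtain $k\leq D/3$ with probability bounded away from zero. The same statements hold for the bipartite model. The reason is entropic: chains of Fano planes give exponentially many one-dimensional flat graphs, while the flat geometries of dimension above $D/3$ that could arise as local limits obey an area law.
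\end{abstract}
\end{frontmatter}

\section{Introduction}
The Ollivier curvature \cite{Ollivier} of an edge compares its length with the cost of transporting the neighbours of one end onto the neighbours of the other. It is the value of a linear programme, and Kelly \cite{Kelly}, correcting formulae of Bhattacharya and Mukherjee \cite{BM}, has argued that a closed expression should be expected only under constraints on the short cycles through the edge. The constraint studied in Ref.~\cite{Kelly} comes from \emph{combinatorial quantum gravity} \cite{Trugenberger,KTB}. In this model a $2D$-regular graph with independent short cycles is drawn from a Gibbs measure, with minus the total curvature playing the part of the Einstein--Hilbert action. The question behind the search for exact expressions is whether $D$-dimensional space emerges at low temperature.

The expected answer has been positive. Trugenberger \cite{Trugenberger} predicted a phase modelled locally on $\Z^D$, with entropy of order $N^{2/D}$ on $N$ vertices. For the mean field action used there, which counts squares, simulations instead find small components \cite{KTB,VG}. Kelly, Trugenberger and Biancalana \cite{KTB} argued that the exact action cures this problem, and reported the self-assembly of $\Z^2$ and $\Z^3$. It is the exact action that we consider. The closest rigorous result concerns cubic graphs, where the triangle-free ground states are prisms and M\"obius ladders \cite{Cushing} and converge to a circle \cite{Circle}. We know of no such classification in degree six or more, and we shall not need one.

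We show that the answer is negative for $D\geq3$. Suppose that the inverse temperature satisfies $(\log N)^{D+2}\leq\beta\leq\infty$. For $D=3,4,5$, which includes the cases of physical interest, the limiting graph seen from a typical vertex is almost surely quasi-isometric to $\Z$: it is an infinite tube of bounded width. For $D\geq6$ its dimension lies between $1$ and $D/3$ almost surely when $\beta\leq N^{1/(4D)}$, and is at most $D/3$ with probability bounded away from zero without this restriction. This is theorem \ref{thm}. We make no claim about smaller $\beta$ or about the order of any phase transition.

The proof compares entropies. In section \ref{s:flat} we construct exponentially many flat tubes. They have as many squares on each edge as $\Z^D$, so the usual order parameter cannot tell them from the lattice. In section \ref{s:area} we show that a flat limit of dimension above $D/3$ has a hidden translation, which allows a region to be reconstructed from its boundary. Sections \ref{s:entropy} and \ref{s:limits} turn these facts into a statement about the Gibbs measure.

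Two auxiliary steps have close relatives. Polynomial growth under non-negative curvature is known \cite{Growth,Sharp}; we prove an elementary version which tolerates defects. Transitive graphs of non-negative curvature are quasi-isometric to lattices \cite{BHM,BB}; we need exact coordinates on unimodular flat graphs. The combination of local limits with the Liouville property goes back to Salez \cite{Salez}, and our use of rays and functions with parallel gradient is modelled on the Cheeger--Gromoll splitting theorem and its discrete analogue in Ref.~\cite{HM}.

The following conventions are in force throughout.
\begin{notation}
Fix $D\geq3$ and put $d=2D$. The letter $C$ denotes constants depending only on $D$. Graphs are simple, $|G|$ is the number of vertices, $\rho$ is the graph distance and $N(u)$ is the set of neighbours of $u$. The subgraph induced by the vertices within distance $r$ of $U$ is $B_r(U)$; in a rooted graph $B_r$ is the ball about the root. An \emph{arc} is an oriented edge.
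\begin{enumerate}
\item A cycle, induced or not, is \emph{short} if it has length at most five. A graph is \emph{admissible} if distinct short cycles share at most one edge. In the \emph{bipartite model} admissible graphs must also be bipartite. Everything below applies to both models.
\item The curvature is $\kappa(uv)=1-W(u,v)$, where $W$ is the Wasserstein distance between the uniform measures on $N(u)$ and $N(v)$.
\item For even $N$, $\Omega_N$ is the set of admissible $d$-regular graphs, connected or not, on $[N]=\{1,\dots,N\}$. The Gibbs measure gives $G\in\Omega_N$ the probability $e^{-\beta\cA(G)}/\cZ_N$, where $\beta=\beta_N$ and
\[
\cA(G)=-\sum_{uv\in E(G)}\kappa(uv),\qquad \cZ_N=\sum_{G\in\Omega_N}e^{-\beta\cA(G)}.
\]
The \emph{classical phase} is $\beta=\infty$, with the convention $\infty\cdot0=0$.
\item A \emph{local limit} is a random rooted connected graph $(G,o)$ such that, along a subsequence of $N$, the $r$-ball about a uniform vertex of a Gibbs sample converges in law to $B_r(o)$ for every $r$. Local limits exist by compactness and are unimodular, that is, they satisfy the mass transport principle \cite{AL}.
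\item In an admissible graph $H$ of maximum degree at most $d$, a vertex is \emph{complete} if it has degree $d$ and each of its edges lies on at least $d-2$ squares. We call $H$ \emph{flat} if all its vertices are complete. We write $b(H)$ for the number of incomplete vertices plus the number of components.
\end{enumerate}
\end{notation}

\section{The Lattice Picture of Flat Graphs and its Limitations}\label{s:flat}
In an admissible graph two vertices have at most two common neighbours; for bipartite graphs this is equivalent to admissibility. An edge on a triangle lies on no other triangle and on no square, since the two cycles would either overlap or combine into a short cycle overlapping the triangle.

Let $uv$ be an edge of an admissible $d$-regular graph. Each square $uvv'u'$ pairs a neighbour $u'$ of $u$ with a neighbour $v'$ of $v$, and these pairs are disjoint. We call the arcs $(u,v)$ and $(u',v')$ \emph{parallel}. If there are exactly $d-2$ squares, let $u^-\in N(u)\setminus\{v\}$ and $v^+\in N(v)\setminus\{u\}$ be the unpaired vertices. If there are $d-1$, put $u^-=v$ and $v^+=u$. In both cases
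\[
\tau_{uv}:\quad u'\mapsto v',\qquad u^-\mapsto u,\qquad v\mapsto v^+
\]
is a bijection $N(u)\to N(v)$ that moves each vertex to one of its neighbours. The following is all we need from the exact expressions of Refs.~\cite{KTB,Kelly}.

\begin{lemma}\label{l:curv}
In an admissible $d$-regular graph, $\kappa(uv)=0$ if $uv$ lies on at least $d-2$ squares. Otherwise $-2\leq\kappa(uv)\leq-1/d$.
\end{lemma}
\begin{proof}
By Birkhoff's theorem, $dW(u,v)$ is the minimum of $\sum_x\rho(x,\pi x)$ over bijections $\pi:N(u)\to N(v)$. Every term is at most $3$, and a term equal to $1$ comes from a square unless $x=v$ or $\pi x=u$. If $uv$ is on no triangle then no term vanishes. The value $d$ then requires $d-2$ squares, and in that case $\tau_{uv}$ attains it. If $uv$ is on a triangle, at most one term vanishes and there are no squares, so the sum is at least $2d-4>d$.
\end{proof}

For even $n\geq7^D$, the Cayley graph $T_n$ of $\Z/n\Z$ with generators $\pm7^i$, $0\leq i<D$, is connected and bipartite. Its only short cycles are the commutator squares, so it is flat. Thus the ground states in $\Omega_N$ are exactly the flat graphs once $N$ is large.

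An automorphism which fixes $u$ and all its neighbours also fixes all the neighbours of any complete $v\in N(u)$, because $u$ and the squares on $uv$ account for all but at most one of them. Hence a finite admissible graph of maximum degree at most $d$ satisfies
\begin{equation}\label{e:aut}
|\mathrm{Aut}(H)|\leq|H|^{(d+1)b(H)}.
\end{equation}

The \emph{successor} of $(u,v)$ is $S(u,v)=(v,v^+)$. At a complete vertex $v$ the map $u\mapsto v^+$ is an involution of $N(v)$, and distinct edges $vu$, $vw$ lie on a common square unless this involution exchanges $u$ and $w$.

Now let $G$ be connected and flat, so that $S$ permutes its arcs. Let $\Gamma$ be the graph on the arcs in which $e$ is joined to its parallels and to $S^{\pm1}e$. The neighbours of $(u,v)$ in $\Gamma$ are the $d$ arcs $(w,\tau_{uv}(w))$ with $w\in N(u)$, so taking tails is a covering map $\Gamma\to G$. We call the components of $\Gamma$ \emph{classes}. They have the following properties.
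\begin{enumerate}
\item A class $c$ has the same number $d_c\geq1$ of arcs leaving every vertex, and $\sum_cd_c=d$.
\item Reversal is an automorphism of $\Gamma$ and takes $c$ to a class $\bar c$. Since $S$ matches the $c$-arcs entering a vertex with those leaving it, $d_{\bar c}=d_c$. We call $c$ \emph{orientable} if $\bar c\neq c$.
\item The arcs $(u,w)$ and $(v,\tau_{uv}(w))$ have the same class, because $\tau_{uv}(w)=\tau_{uw}(v)$.
\end{enumerate}
Let $M_c$ be the $0$--$1$ matrix of the arcs in $c$. If $c'\neq c,\bar c$, then a $c$-arc followed by a $c'$-arc lies on a unique square, whose other half is a $c'$-arc followed by a $c$-arc. Therefore
\begin{equation}\label{e:comm}
M_cM_{c'}=M_{c'}M_c\qquad(c'\neq c,\bar c).
\end{equation}

Write $\nabla f(u,v)=f(v)-f(u)$, and call $f$ \emph{affine} if $\nabla f$ is constant on every class. For $m,a\geq1$, an \emph{$(m,a)$-tube} is a flat graph, possibly disconnected, with an affine map $F$ onto $\Z$ such that every fibre has $m$ vertices and the largest value of $\nabla F$ on the arcs leaving each vertex is $a$. Let $w_{m,a}(\ell)$ count the isomorphism classes of the \emph{windows} $F^{-1}[1,\ell]$ of such tubes. Put
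\[
\eta(m,a)=\limsup_{\ell\to\infty}\frac{\log w_{m,a}(\ell)}{m\ell},\qquad s_*=\sup_{m,a}\eta(m,a),
\]
the supremum being over the pairs for which tubes exist.

Ref.~\cite{KTB} describes the bipartite ground states as locally isomorphic to subsets of a lattice. This fails for balls of radius three. The example uses pairs of disjoint Fano planes, which are the smallest orthogoval projective planes in the sense of Ref.~\cite{Ortho}.

\begin{counterexample}\label{c:fano}
There are bipartite $(7\cdot6^{D-3},1)$-tubes with exactly $d-2$ squares on every edge, in which no ball of radius three is a subgraph of any $\Z^n$. Moreover
\[
s_*\geq\frac{\log4}{7\cdot6^{D-3}}>0.
\]
\end{counterexample}
\begin{proof}
First let $D=3$. Take disjoint sets $X_i$, $i\in\Z$, of seven vertices, and join $X_i$ to $X_{i+1}$ by the incidence graph of a Fano plane. The neighbourhoods of the vertices of $X_{i-1}$ and of $X_{i+1}$ form two Fano planes on $X_i$. We require that they have no line in common.

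Given one plane, there are at least four choices for the other. Indeed the translates of $\{0,1,3\}$ and of $\{0,2,3\}$ modulo $7$ form disjoint planes. The automorphism group of the first is transitive on its $28$ non-lines, so the images of the second cover all of these, seven at a time.

Two vertices of $X_i$ have exactly two common neighbours. A vertex of $X_{i-1}$ and a vertex of $X_{i+1}$ have at most two, since their lines differ. So the graph is admissible. An edge $xy$ with $x\in X_i$, $y\in X_{i+1}$ lies on two squares through $X_{i+2}$, on two through $X_{i-1}$, and on no others. Its successor leads to the remaining neighbour of $y$ in $X_{i+2}$. Hence the graph is flat and the level is affine.

Suppose that $X_{i-1}\cup X_i\cup X_{i+1}$ embeds in $\Z^n$ with a vertex of $X_i$ at the origin. The other six are then sums of two signed basis vectors, and any two of these sums share a summand. Six pairwise intersecting pairs have a common element $e$, which is adjacent to all seven points. Any two of the seven have only two common neighbours in $\Z^n$, both coming from the tube. So $e$ comes from a vertex of the tube adjacent to all of $X_i$, and there is no such vertex.

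There are at least $4^{\ell-2}(7!)^{\ell-1}$ windows on $[\ell]\times[7]$. For $\ell\geq4$ the graph determines its levels up to reversal, so an isomorphism class accounts for at most $2(7!)^\ell$ of them. Thus $\eta(7,1)\geq(\log4)/7$. For $D>3$ take the Cartesian product with $D-3$ hexagons. Non-isomorphic windows remain so, because finite connected graphs factor uniquely under this product \cite{Sabidussi}.
\end{proof}

\section{Coordinates and an Area Law for Flat Graphs}\label{s:area}
A \emph{height function} is an integer-valued function $\phi$ on the vertices with $|\nabla\phi|\leq1$. An arc \emph{descends} if $\nabla\phi=-1$ on it. Let $j(v)$ be the number of descending arcs leaving $v$; in a flat graph let $j_c(v)$ count those of class $c$. We begin with a comparison lemma.

\begin{lemma}\label{l:mono}
Let $G$ be admissible and $d$-regular.
\begin{enumerate}
\item If $(v,u)$ descends and $u$ is complete, then $j(u)\leq j(v)$, and equality implies that $S(v,u)$ descends. If $G$ is flat then also $j_c(u)\leq j_c(v)$ for every class $c$.
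\item There is $C_0=C_0(D)$ such that $|B_r(U)|\leq C_0|U|r^D$ whenever $r\geq1$, $U$ is finite and all vertices of $B_r(U)\setminus U$ are complete.
\end{enumerate}
\end{lemma}
\begin{proof}
\leavevmode
\begin{enumerate}
\item If $(u,w)$ descends then $\phi(w)=\phi(v)-2$. As $\tau_{uv}(w)$ is adjacent to both $v$ and $w$, the arc $(v,\tau_{uv}(w))$ descends. This injection preserves classes. If it is onto then $(v,u)$ is in its image, and the preimage is $(u,u^-)=S(v,u)$.
\item Take $\phi=\rho(\cdot,U)$, and let $n_i(t)$ count the vertices with $\phi=t$ and $j=i$. For $1\leq t<r$ consider the $i\,n_i(t+1)$ descending arcs $(v,u)$ with $\phi(v)=t+1$ and $j(v)=i$. A vertex $u$ with $j(u)=i$ receives at most $i$ of them by part 1, and trivially at most $d-i$. All the others end at vertices with $1\leq j(u)<i$. Hence
\[
n_i(t+1)\leq\min\Big(1,\frac{d-i}{i}\Big)n_i(t)+d\sum_{1\leq i'<i}n_{i'}(t).
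\]
The coefficient is less than $1$ for $i>D$, and $n_i(1)\leq d|U|$. Induction on $i$ gives $n_i(t)\leq C|U|t^{\min(i,D)-1}$, and we sum over $i$ and $t$.
\end{enumerate}
\end{proof}

\begin{proposition}\label{p:coord}
Let $(G,o)$ be a unimodular random connected flat graph. Almost surely there are integers $k\geq0$, $m\geq1$, $K\geq0$ and a surjective quasi-isometry $F:G\to\Z^k$ with $F(o)=0$ such that $\nabla F$ has a constant value $a_c$ on each class $c$, every fibre $X_z=F^{-1}(z)$ has $m$ vertices, and
\begin{equation}\label{e:norm}
\|F(x)\|\leq\rho(o,x)\leq\|F(x)\|+K\quad\text{for all }x,\qquad \|z\|:=\max\{\xi\cdot z:|\xi\cdot a_c|\leq1\text{ for all }c\}.
\end{equation}
\end{proposition}
\begin{proof}
We use randomness only to obtain two almost sure properties.
\begin{itemize}
\item[(R)] For every arc $e$ and every $r$ there are infinitely many $t>0$ for which a class-preserving isomorphism takes the $r$-ball about the tail of $e$ to that about the tail of $S^te$, and takes $e$ to $S^te$.
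\item[(L)] Every bounded harmonic function on $\Gamma$ is constant on each class.
\end{itemize}
Number the classes uniformly at random, and root the graph at a uniform arc leaving $o$. By mass transport $S$ preserves the law of this marked graph. Poincar\'e recurrence gives (R) for the root arc, and mass transport then gives it for all arcs. The component of the root arc in $\Gamma$ is unimodular and regular, hence stationary for the simple random walk, and its $r$-balls have at most $dC_0r^D$ vertices. A stationary random graph with $\mathbb E\log|B_r|=o(r)$ almost surely has only constant bounded harmonic functions \cite{BC}. Every class leaves $o$, so (L) follows.

The affine functions vanishing at $o$ form a finite-dimensional space, defined by integer linear conditions on their increments. Take an integer-valued basis as the coordinates of $F$. Since every class leaves every vertex, $F(G)$ is the lattice generated by the $a_c$, and after a change of basis it is $\Z^k$. The first inequality in (\ref{e:norm}) is clear.

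Suppose that the second fails for all $K$, so that $\rho(o,x_i)-\|F(x_i)\|\to\infty$ for some vertices $x_i$. Along a subsequence $\rho(\cdot,x_i)-\rho(o,x_i)$ converges pointwise to a height function $\phi$. Choose $v$ minimising $j$ for $\phi$, and put $J_c=j_c(v)$ and $\mathcal C=\{c:J_c>0\}$. Call a height function $\psi$ \emph{good} if its own counts satisfy $j_c=J_c$, for all $c$, at every vertex reached from $v$ by a $\psi$-descending path, including $v$. By lemma \ref{l:mono}, $\phi$ is good.

Let $\psi$ be good, let $c\in\mathcal C$ and let $e$ be a descending $c$-arc leaving $v$. By lemma \ref{l:mono} all the arcs $S^te$, $t\geq0$, descend. The averaging operators $Q$ of $G$ and $Q_\Gamma$ of $\Gamma$ satisfy $\nabla Q=Q_\Gamma\nabla$, and $|Q^n\psi-\psi|\leq n$. So for all $n$ and $T$ we have the telescoping sum
\[
\sum_{t=0}^{T}\big(1+Q_\Gamma^n\nabla\psi(S^te)\big)=\sum_{t=0}^{T}\nabla(Q^n\psi-\psi)(S^te)\leq2n.
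\]
Its terms are non-negative multiples of $d^{-n}$, so they vanish for large $t$. Thus, for each $r$ and all large $t$, every arc within $\Gamma$-distance $r$ of $S^te$ descends. For such a $t$, pull $\psi$ back to $B_r(v)$ by an isomorphism from (R) and subtract its value at $v$. Take a subsequential limit as $r\to\infty$. The result is a good height function for which all arcs of $c$ descend. Any class which descended entirely for $\psi$ still does so.

Repeating this step gives a height function $\psi$ with $\nabla\psi=-1$ on every class in $\mathcal C$. Let $f$ be a subsequential limit of the averages $n^{-1}\sum_{i<n}Q^i\psi$, normalised to vanish at $o$. Then $\nabla f$ is harmonic on $\Gamma$, is bounded by $1$ in modulus and equals $-1$ on $\mathcal C$. By (L), $f=\xi\cdot F$ with $|\xi\cdot a_c|\leq1$ for all $c$. For large $i$, the function $\rho(\cdot,x_i)$ has the same descending arcs at $v$ as $\phi$. By lemma \ref{l:mono}, a geodesic from $v$ to $x_i$ therefore uses only classes in $\mathcal C$. Hence
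\[
\rho(v,x_i)=f(v)-f(x_i)\leq\|F(x_i)-F(v)\|,
\]
contrary to the choice of $x_i$. This proves (\ref{e:norm}).

In particular the fibres are finite. Counting the $c$-arcs from $X_z$ to $X_{z+a_c}$ shows that they have a common size $m$. Suppose that $X_z$ can be connected by jumps of length at most $\ell$, where $\ell\geq2$. Then so can $X_{z+a_c}$. Indeed, the heads of $c$-arcs with a common tail are within distance $2$. Also a path between two vertices of $X_z$ lifts to a path in $c\subseteq\Gamma$, whose heads form a walk of the same length. So all fibres have diameter at most $m\ell$ for some $\ell$. Since $F$ is Lipschitz and every word in the $a_c$ lifts to a walk from any vertex, $F$ is a quasi-isometry.
\end{proof}

We call $(k,m,K,(a_c))$ a \emph{type} of $(G,o)$, and $k$ its \emph{dimension}. There are countably many types. By (\ref{e:norm}), the graphs of a fixed type with $k\geq1$ satisfy
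\begin{equation}\label{e:vol}
|B_r|=\nu r^k+O(r^{k-1})
\end{equation}
uniformly, where $\nu$ is $m$ times the volume of the unit ball of the norm. The next result is the area law.

\begin{proposition}\label{p:area}
Fix a type with $k>D/3$. The balls $B_r$ of the rooted flat graphs of this type fall into at most $\exp O(r^{k-1})$ isomorphism classes.
\end{proposition}
\begin{proof}
Choose $k$ classes with linearly independent increments. With their reverses they form $2k$ distinct classes, so one of them, $c$, has $d_c\leq D/k<3$. Since $k\geq2$ there is a second one, $g$. A non-orientable class has increment zero, so its edges lie inside fibres. We prove two claims.
\begin{itemize}
\item[(a)] Some permutation $\sigma$ of the vertices, with $F(\sigma x)=F(x)+d_ca_c$, preserves every orientable class.
\item[(b)] The non-orientable edges in $X_z$ are determined by those in $X_{z+a_c}$ and $X_{z+a_g}$, together with the $c$-arcs and $g$-arcs leaving $X_z$.
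\end{itemize}
Write $M=M_c$. If $d_c=1$ then $M$ is a permutation matrix which commutes with every $M_{c'}$, by (\ref{e:comm}) and $M_{\bar c}=M^{-1}$. Both claims follow.

Let $d_c=2$. The two $c$-arcs $(x,y)$ and $(x,y')$ lie on a square, because $S(y,x)$ has class $\bar c\neq c$. Let $\sigma x$ be its fourth corner. The two $c$-arcs entering $\sigma x$ come from $y$ and $y'$, and the same construction for $\bar c$ inverts $\sigma$. The permutation matrix $T$ with $T(x,\sigma x)=1$ thus satisfies
\begin{equation}\label{e:T}
M=TM^{\top}=M^{\top}T.
\end{equation}
Call $y$ and $y'$ \emph{siblings}. Siblings in $X_z$ have one common neighbour in $X_{z-a_c}$ and one in $X_{z+a_c}$, and so have no others. Each vertex therefore has two distinct siblings, and the sibling relation splits each fibre into cycles of length at least three.

We need an observation. Let $E=A-A'$, where $A$ and $A'$ are $0$--$1$ matrices and the ones of $A$ are arcs of $G$. Suppose that $E$ changes sign whenever either index is replaced by a sibling, and that row $x$ is non-zero. The sibling cycle of $x$ is then even, and a vertex $x''\neq x$ two steps along it has the same row. As $x$ and $x''$ have at most two common neighbours, this row has at most two entries $+1$. Each cycle in its support contributes at least two. So \emph{the row is supported on a single sibling cycle of length four, and $A$ has a $2\times2$ submatrix of ones}.

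For (a), equation (\ref{e:T}) shows that $T$ commutes with $M^\top$ and $M$. Let $A=M_{c'}$ with $c'\neq c,\bar c$, and let $A'=T^{-1}AT$. By (\ref{e:comm}) and (\ref{e:T}), both $A'M^\top$ and $M^\top A'$ equal
\[
T^{-1}AM=M^\top A=AM^\top.
\]
So $EM^\top=M^\top E=0$, which is the sign condition of the observation. If $E\neq0$ there are $c'$-arcs from each of two vertices $x,x''$ to each of two vertices $y,y''$. Then $(x,y)\in c'$ is parallel to $(y'',x'')\in\bar c'$, so $c'$ is not orientable. This proves (a).

For (b), let $A$ and $A'$ be the adjacency matrices of the non-orientable edges in $X_z$ for two graphs which share the stated data. By (\ref{e:comm}) the symmetric matrix $E=A-A'$ satisfies $EM=EM_g=0$. The first equation allows us to apply the observation. If $E\neq0$, take $E(x,y)=1$ and a $g$-arc $(y,w)$. The second equation gives a $g$-arc $(y',w)$ with $E(x,y')=-1$. Vertices of opposite sign on a sibling cycle of length four are siblings. But then $w\in X_{z+a_g}$ is a third common neighbour of $y$ and $y'$. This contradiction proves (b).

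Now identify the vertex set with $\Z^k\times[m]$ so that $F$ is the first coordinate and $\sigma$ preserves the second. Take a cube $\Lambda$ of side $O(r)$ containing $F(B_r)$, and a boundary layer of $\Lambda$ whose constant thickness exceeds twice the length of every increment. Record the root, the choice of $c$ and $g$, the orientable classes, and all arcs with tails over the layer together with their classes. There are $\exp O(r^{k-1})$ possible records. By (a) the record determines all orientable arcs with tails over $\Lambda$. Choose a linear functional which is positive on $a_c$ and $a_g$, and treat the remaining $z\in\Lambda$ in decreasing order of its value. Then (b) determines all other edges over $\Lambda$.
\end{proof}

\section{The Entropy of Nearly Flat Graphs}\label{s:entropy}
A \emph{patch} is a finite admissible graph of maximum degree at most $d$ in which every ball of radius $r\geq1$ has at most $C_0r^D$ vertices. Subgraphs of patches are patches, and so are finite subgraphs of flat graphs. Patches are always counted up to isomorphism. Put $\gamma=1/(3D)$. The first lemma combines ball growing \cite{Awerbuch} with the compact encoding of separable graphs \cite{BBK}.

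\begin{lemma}\label{l:cut}
\leavevmode
\begin{enumerate}
\item Let $R\geq2$, and let $H$ be a finite graph of maximum degree at most $d$ whose $R$-balls have at most $C_0R^D$ vertices. One can delete at most $C|H|R^{-1}\log R$ edges so that every component has radius less than $R$.
\item For $n\geq L\geq2$, divide $[n]$ into consecutive blocks of length $L$, the last possibly shorter. There is a family of at most $\exp(CnL^{-\gamma})$ edge sets, each of size at most $CnL^{-\gamma}$, with the following property. Every patch on $n$ vertices has a numbering for which the set of edges between distinct blocks is in the family, and remains so after any renumbering within blocks.
\end{enumerate}
\end{lemma}
\begin{proof}
\leavevmode
\begin{enumerate}
\item About any vertex there is an $r<R$ with $|B_{r+1}|\leq(C_0R^D)^{1/R}|B_r|$. At most $C|B_r|R^{-1}\log R$ edges leave this ball. Detach it and repeat in the remaining graph.
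\item Apply part 1 successively with $R=2^i$ for $i=\lceil\log_2n\rceil,\dots,1$. Number the vertices so that the components at every stage are intervals, and call the difference of the numbers at the ends of an edge its length. An edge longer than $C_02^{iD}$ was deleted at a stage with $R\geq2^i$. Hence at most $Cnt^{-1/(D+1)}$ edges are longer than $t$, for any $t\geq1$. At most $CnL^{-1/2}$ edges between blocks have length at most $\sqrt L$.

Put $\gamma'=1/(2D+2)>\gamma$. For each $i\geq0$ it follows that at most $Cn(2^iL)^{-\gamma'}$ edges join blocks whose indices differ by a number in $[2^i,2^{i+1})$. Take the family of all edge sets satisfying these bounds. The edges in the $i$th range are chosen from at most $2^iLn$ pairs, so the logarithm of the size of the family is at most $Cn\sum_i(2^iL)^{-\gamma'}\log(2^iL)\leq CnL^{-\gamma}$.
\end{enumerate}
\end{proof}

For $\lambda\geq0$, summing over patches $P$, define
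\[
Y_n(\lambda)=\sum_{|P|=n}e^{-\lambda b(P)},\qquad s(\lambda)=\limsup_{n\to\infty}\frac{\log Y_n(\lambda)}n,\qquad s=\inf_\lambda s(\lambda).
\]
The graphs $T_n$ show that $s\geq0$. Deleting an edge raises $b$ by at most $2d+1$, so lemma \ref{l:cut} gives $s(\lambda)\leq L^{-1}\log Y_L(\lambda)+C(1+\lambda)L^{-\gamma}$. Thus there are at most $e^{Cn}$ patches on $n$ vertices, and
\begin{equation}\label{e:lower}
Y_L(\lambda)\geq\exp\big(sL-C(1+\lambda)L^{1-\gamma}\big)\qquad(L\geq2,\ \lambda\geq0).
\end{equation}
In the other direction, for each $\delta>0$ there is a $\lambda$ such that, for all $n$ and $t$,
\begin{equation}\label{e:upper}
\#\{P:|P|=n,\ P\text{ has at most }t\text{ incomplete vertices}\}\leq e^{(s+\delta)n+\lambda(t+1)}.
\end{equation}
To see this choose $\lambda\geq1$ with $s(\lambda)<s+\delta/3$. The components with at most $3\lambda/\delta$ vertices can be chosen in polynomially many ways. The union of the others has some size $n'\leq n$ and has $b\leq t+\delta n/(3\lambda)$, which leaves at most $Y_{n'}(\lambda)e^{\lambda t+\delta n/3}$ choices. Enlarging $\lambda$ absorbs the remaining constant.

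Let $\cF$ be a family of infinite rooted connected flat graphs, and let $\eta\geq0$. We say that $\cF$ has \emph{rate at most $\eta$} if the following two conditions hold.
\begin{enumerate}
\item For some $K$, all members satisfy $|B_{r+1}|\leq(1+K/r)|B_r|$ for all $r\geq1$.
\item For each $\eta'>\eta$, the sum of $e^{-\eta'|B|}$ over the isomorphism classes $B$ of the balls $B_r$ of members tends to $0$ as $r\to\infty$.
\end{enumerate}
This property is preserved by finite unions. By (\ref{e:vol}) and proposition \ref{p:area}, \emph{a type with $k>D/3$ has rate at most $0$}. A graph of a type with $k=1$ is an $(m,a)$-tube with $a=\max_ca_c$. Its ball $B_r$ has $2amr+O(1)$ vertices and is a ball in a window of length $2ar+1$. Hence \emph{a type with $k=1$ has rate at most $s_*$}.

The next lemma charges a patch for each vertex at which it resembles a family of low rate. The covering argument is that of Ornstein and Weiss \cite{OW}.

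\begin{lemma}\label{l:rate}
Let $\cF$ have rate at most $\eta\leq s$, and let $\alpha,\delta>0$. There are $R$ and $\epsilon>0$ such that, for large $n$, at most
\[
\exp\big((s-\alpha(s-\eta)+\delta)n\big)
\]
patches on $n$ vertices have both at most $\epsilon n$ incomplete vertices and at least $\alpha n$ vertices whose rooted $R$-ball is that of a member of $\cF$.
\end{lemma}
\begin{proof}
Choose in turn a small $\delta_1>0$, the corresponding $\lambda$ in (\ref{e:upper}), a large integer $q$ and a large integer $r$. Put $R=2r^q$, $L=R^{3D(D+1)}$ and $\epsilon=1/r$. Number a patch as in lemma \ref{l:cut}. Let $U$ consist of the vertices whose $R$-ball is that of a member of $\cF$ and meets no edge between blocks. Since $L^\gamma=R^{D+1}$, we have $|U|\geq\alpha n-Cn/r$.

For $i=q,\dots,1$ select a maximal family of $r^i$-balls centred in $U$, disjoint from each other and from those already selected. Let $V_i$ be their volume and put $V=\sum_iV_i$. At stage $i$ every vertex of $U$ is within $r^i$ of an earlier ball, or within $2r^i$ of a new centre. The first condition on $\cF$ gives
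\[
|U|\leq e^{K/r}V+e^KV_i.
\]
Some $V_i$ is at most $n/q$, so $V\geq(\alpha-\delta_1)n$ when $q$ and $r$ are large. Each selected ball lies in one block, and in total at most $dKn/r$ edges leave the selected balls.

Describe each block by the list of its selected balls, the patch that remains when they are removed, and the edges leaving the balls. First record the volume $v$ of the balls, the number of incomplete vertices of the remainder and the number of these edges. This gives at most $(dL+1)^3$ choices per block. For large $r$, the sum of $e^{-(\eta+\delta_1)|B|}$ over the possible balls of all $q$ radii is at most $1/2$. So there are at most $2e^{(\eta+\delta_1)v}$ lists of volume $v$. The remainders have $O(n/r)$ incomplete vertices in total and are counted by (\ref{e:upper}). Each leaving edge has at most $L^2$ positions, and lemma \ref{l:cut} accounts for the edges between blocks.

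The logarithm of the number of patches is therefore at most
\[
(s+\delta_1)n-(s-\eta)(\alpha-\delta_1)n+O\big((\lambda+\log L)n/r\big).
\]
Since $\log L=O(q\log r)$, the last term is at most $\delta_1n$ for large $r$. Taking $\delta_1$ small completes the proof.
\end{proof}

\section{Local Limits at Low Temperature}\label{s:limits}
We now compare the partition function with $s$ and $s_*$.

\begin{lemma}\label{l:Z}
As $N\to\infty$ through even values, the following hold.
\begin{enumerate}
\item $\Omega_N$ contains at least $N!\,e^{(s_*-o(1))N}$ flat graphs. In particular $0<s_*\leq s$, and $\cZ_N\geq N!\,e^{(s_*-o(1))N}$ for all $\beta\geq0$.
\item If $\log N\leq\beta\leq N^{1/(4D)}$ then $\cZ_N\geq N!\,e^{(s-o(1))N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\leavevmode
\begin{enumerate}
\item Fix $m$ and $a$. Consider the $(m,a)$-tubes on $\Z\times[m]$ with $F$ the first coordinate, equipped in the bipartite model with a proper two-colouring. All the conditions are local, so these form a shift of finite type. A window has $b=O(1)$, because its incomplete vertices are near its ends and each component meets its last $a$ fibres. By (\ref{e:aut}) the shift has at least $w_{m,a}(\ell)(m!)^\ell\ell^{-O(1)}$ words of length $\ell$. Its entropy $h$ is thus at least $m\eta(m,a)+\log m!$.

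By the Perron--Frobenius theorem there is an even $p$ such that the shift has at least $e^{(h-o(1))\ell}$ points of period $\ell$ when $p$ divides $\ell$ \cite[Chapter 4]{LM}. For large $\ell$ each of them gives a flat graph on $(\Z/\ell\Z)\times[m]$ with at most $am$ components. Choose such an $\ell$ with $7^D\leq N-m\ell<7^D+mp$, add the component $T_{N-m\ell}$, and number the vertices in all $N!$ ways.

A member of $\Omega_N$ arises in at most $N^{O(1)}(m!)^\ell$ ways. Indeed the added component has bounded size, and on each other component the colouring and the first coordinate are determined by their values on one vertex and its neighbours. We obtain at least $N!\,e^{(\eta(m,a)-o(1))N}$ flat graphs. By (\ref{e:upper}) this forces $\eta(m,a)\leq s$. Now take the supremum and use counterexample \ref{c:fano}.

\item Fix a finite $d$-regular bipartite graph of girth at least eight. Deleting an edge gives a gadget with two vertices of degree $d-1$, of opposite colours. Deleting a vertex gives a gadget with $d$ such vertices, all of one colour. In both gadgets these vertices are at mutual distance at least six, so joining each by one edge to a patch creates no short cycle.

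We can make any patch $P$ regular in this way. Its total degree deficiency is even, so gadgets of the first kind suffice in the general model. In the bipartite model the deficiencies of the two colours are congruent modulo $d$, and we first equalise them with gadgets of the second kind. At most $K_0b(P)$ vertices are added, where $K_0=K_0(D)$.

Fix $\epsilon\in(0,1)$ and let $n$ be the largest even integer not exceeding $(1-\epsilon)N$. For each patch on $n$ vertices with $K_0b(P)\leq\epsilon N/2$, choose such a completion. It has an even number of vertices, so adding a suitable $T_{n'}$ gives a graph $G_P$ on $N$ vertices. There is a constant $K=K(D)\geq1$ such that $\cA(G_P)\leq Kb(P)$, and such that a member of $\Omega_N$ arises from at most $N^{Kt}$ pairs consisting of a patch $P$ with $b(P)=t$ and a numbering of $G_P$. Indeed the gadget vertices and one vertex of $T_{n'}$ identify $P$, and (\ref{e:aut}) bounds the numberings. With $\lambda=3K\beta$, summing over these patches gives
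\[
N!\sum_Pe^{-\lambda b(P)}\leq\sum_{G\in\Omega_N}\ \sum_{t\geq1,\ Kt\geq\cA(G)}N^{Kt}e^{-3K\beta t}\leq\cZ_N\sum_{t\geq1}N^{-Kt}\leq\cZ_N.
\]
The omitted patches contribute at most $e^{CN-\lambda\epsilon N/(2K_0)}$ to $Y_n(\lambda)$, which is superexponentially small. Since $\lambda N^{-\gamma}\to0$, equation (\ref{e:lower}) gives $Y_n(\lambda)\geq e^{sn-o(N)}$. Finally let $\epsilon\to0$.
\end{enumerate}
\end{proof}

\begin{lemma}\label{l:var}
Suppose that $(\log N)^{D+2}\leq\beta\leq\infty$ and that $\cZ_N\geq N!\,e^{(s_1-o(1))N}$, where $0<s_1\leq s$. The law $\mu$ of any local limit is concentrated on flat graphs, and
\begin{equation}\label{e:var}
(s-\eta)\,\mu(\cF)\leq s-s_1
\end{equation}
for every family $\cF$ of rate at most $\eta\leq s$, with $\mu$ read as outer measure if necessary. If $s_1=s$ then the limit is almost surely infinite.
\end{lemma}
\begin{proof}
Let $G\in\Omega_N$ have a set $U$ of $h$ incomplete vertices. By lemma \ref{l:curv}, $\cA(G)\geq h/(2d)$. Put $R_N=\lceil(\log N)^{1+1/(2D)}\rceil$ and delete all edges meeting $B_{2R_N}(U)$. By lemma \ref{l:mono}, the balls of radius $r\leq2R_N$ in the remaining graph have at most $C_0r^D$ vertices. Applying part 1 of lemma \ref{l:cut} with $R=R_N$ therefore leaves a patch $P(G)$. The total number of deleted edges is at most
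\[
u=ChR_N^D+CNR_N^{-1}\log R_N.
\]
At most $N!\,N^{2u}$ labelled graphs have a given $h$ and a given patch. Note that $R_N^D\log N=o(\beta)$ and $R_N^{-1}\log R_N\log N=o(1)$. So for any set $\mathcal P$ of patches, uniformly in $h$,
\begin{equation}\label{e:prob}
\mathbb P\big(|U|=h,\ P(G)\in\mathcal P\big)\leq|\mathcal P|\exp\Big(-s_1N-\frac{\beta h}{4d}+o(N)\Big).
\end{equation}

There are at most $e^{CN}$ patches, so $h\leq CN/\beta$ with probability tending to one. On this event $h$ and $u$ are $o(N)$. Hence the limit is flat and $P(G)$ has $o(N)$ incomplete vertices. Moreover, for fixed $R$, all but $o(N)$ vertices have the same $R$-ball in $G$ and in $P(G)$.

Suppose that $\alpha(s-\eta)>s-s_1$, and apply lemma \ref{l:rate} with $\delta$ smaller than the difference. By (\ref{e:prob}), with probability tending to one, fewer than $\alpha N$ vertices of $P(G)$ have the $R$-ball of a member of $\cF$. Thus $\mu(\cF)\leq\alpha$, which proves (\ref{e:var}).

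Finally fix $\ell$ and $\alpha>0$. Consider the patches with $o(N)$ incomplete vertices and at least $\alpha N$ vertices in components of size at most $\ell$. These components can be chosen in polynomially many ways, so by (\ref{e:upper}) there are at most $e^{s(1-\alpha)N+o(N)}$ such patches. If $s_1=s$ then (\ref{e:prob}) excludes them, and the limit is almost surely infinite.
\end{proof}

\begin{theorem}\label{thm}
Let $D\geq3$ and suppose that $(\log N)^{D+2}\leq\beta_N\leq\infty$ for all large even $N$. Let $(G,o)$ be a local limit of the general or the bipartite model. Almost surely $G$ is flat and quasi-isometric to $\Z^k$ for some, possibly random, $k\geq0$. Furthermore:
\begin{enumerate}
\item If $D\in\{3,4,5\}$ then $k=1$ almost surely.
\item If $\beta_N\leq N^{1/(4D)}$ for all large $N$ then $1\leq k\leq D/3$ almost surely.
\item In all cases $\mathbb P(k\leq D/3)\geq s_*/s>0$. In particular the model does not converge locally to $\Z^D$ along any subsequence.
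\end{enumerate}
\end{theorem}
\begin{proof}
By part 1 of lemma \ref{l:Z} we may always apply lemma \ref{l:var} with $s_1=s_*$. So $G$ is flat, and proposition \ref{p:coord} gives it a type and a dimension $k$. Any finite union of types with $k>D/3$ has rate at most $0$, and there are countably many types. Hence
\[
\mathbb P(k>D/3)\leq1-s_1/s
\]
for every $s_1$ allowed in lemma \ref{l:var}. Taking $s_1=s_*$ proves part 3. Under the hypothesis of part 2, lemma \ref{l:Z} allows $s_1=s$. Then $k\leq D/3$ and $G$ is infinite almost surely, which proves part 2.

Let $D\leq5$. We claim that $s_*=s$. Take a local limit at the auxiliary inverse temperature $(\log N)^{D+2}$. By part 2 it has dimension one almost surely, since $D/3<2$. Every type of dimension one has rate at most $s_*$. If $s_*<s$, then (\ref{e:var}) with $s_1=s$ would give each of these countably many types probability zero, a contradiction.

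The constants $s$ and $s_*$ do not depend on the temperature. So we may take $s_1=s_*=s$ for every $\beta_N\geq(\log N)^{D+2}$, including $\beta_N=\infty$. As before $1\leq k\leq D/3$ almost surely, and hence $k=1$.
\end{proof}

Part 1 of lemma \ref{l:Z} also shows that there are exponentially many non-isomorphic ground states for every $D\geq3$. The entropy of the classical phase is therefore extensive even after the labels are removed. We do not know whether dimensions between $2$ and $D/3$ can occur when $D\geq6$, or whether the tubes of counterexample \ref{c:fano} are the dominant ones when $D=3$.

\end{document}
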